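# Communication Complexity of the Adaptive Fast Multipole Method on Torus Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yokota, Turkiyyah and Keyes argued that the fast multipole method (FMM) has the same communication complexity for nonuniform distributions as for uniform ones. Their estimate counts words regardless of how far they travel. We determine what happens when every hop on a three-dimensional torus of $P$ processes is counted. Consider 2:1 balanced octrees with $N$ leaves of bounded occupancy and depth at most $\log_8N+\mu$, where $\mu\ge1$ and both $P$ and $N/P$ exceed a constant. At fixed accuracy, and with a load imbalance of at most two, the optimal average link load in the worst case is
$$\Theta\big((N/P)^{2/3}\min\{\mu,\log P\}^{1/3}\big).$$
The lower bound holds for every balanced assignment of particles and every linear algorithm that evaluates Coulomb fields with pairwise relative error at most $1/2$. The upper bound is attained by the ordinary FMM under a new mapping of cells to processes, for trees of any depth. It replaces the logarithmic overhead of separator-based mappings by its cube root. It controls the average load of the links, not the maximum.

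## 1. Introduction

### 1.1. Locality of the fast multipole method

The appeal of the FMM [6] on large machines rests on locality. Every particle acts on every other, yet the algorithm passes data only between cells that are close relative to their size. For a uniform distribution this makes the traffic of a process proportional to the surface of its subdomain. Yokota, Turkiyyah and Keyes [20] extend this estimate to adaptive trees. In doing so they use 2:1 refinement to remove a factor $(\log N+\mu)^{1/3}$ from an earlier bound of Teng [17]. They close by asking, among other things, how the constants depend on the distribution and how the hierarchy of the algorithm should be fitted to that of the machine.

We answer the asymptotic form of these two questions for the three-dimensional torus. This is the network of two of the three machines on which the underlying performance model was tested [8]. On a torus, neighboring subdomains must also be placed on nearby processes. A uniform distribution allows this, but a hierarchically clustered one does not. The unavoidable penalty turns out to be a cube root of the same form as Teng's factor.

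Section 1.2 fixes the model and Section 1.3 reviews related work. Section 2 states the results and proves the lower bound. Section 3 constructs the matching mapping. Section 4 transfers both bounds to hierarchical matrices, and Section 5 lists what remains open.

### 1.2. Trees, networks and cost

In an *octree* on $[0,1]^3$, every cell is a leaf or has eight children. We write $N$ for the number of leaves, empty ones included, and $M\le8N/7$ for the number of cells. Each leaf holds a bounded number of particles. The tree is *2:1 balanced* if the sides of touching leaves differ by a factor of at most two. In the spirit of [17], it is *$\mu$-nonuniform* if its depth is at most $\log_8N+\mu$. We always take $\mu\ge1$ and put
$$\Lambda=\min\{\mu,\log_2P\}.$$

A cell $u$ has side $h_u$ and center $z_u$. Fix a constant $\kappa$. The *interaction graph* $\mathcal G$ joins two cells if their sides are within a factor $\kappa$ of each other and $|z_u-z_v|\le\kappa\min(h_u,h_v)$. It has bounded degree. For a suitable $\kappa$, every translation and direct interaction between different cells of a 2:1 balanced tree follows an edge of $\mathcal G$. At fixed accuracy, each edge carries $O(1)$ words.

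The machine is the torus $\mathbb Z_q^3$, with $q\ge4$ even and $P=q^3$. The *hop volume* $V$ of an algorithm is the total number of link traversals by words, divided by $P$. This is the hop-bytes measure of topology-aware mapping [3], taken per process. The average link load is $V/3$. As in [20], the initial partitioning is not charged.

The lower bound concerns the fields $\sum_{v\ne u}K(u,v)q_v$ generated by charges $q_v$ at the leaf centers, where
$$K(u,v)=\frac{z_u-z_v}{|z_u-z_v|^3}.$$
Each charge starts on the process that owns its particle, and the field at that particle must end there. In a *linear algorithm*, every word sent and every output is a fixed linear combination of the local charges and the words already received. The schedule and coefficients may depend arbitrarily on the positions. We call the algorithm *accurate* if the matrix $\tilde K$ that it applies satisfies $|\tilde K(u,v)-K(u,v)|\le|K(u,v)|/2$ for all $u\ne v$. An FMM of sufficiently high fixed order is an example.

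The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$, $P$, $\mu$ and the tree.

### 1.3. Hierarchical layouts

Recursive bisection has been the standard way to embed graphs in grids since Leiserson [12] and Valiant [18]. Separators of size $n^{2/3}$ are the critical case in three dimensions, because every level of the recursion costs the same. Matsubayashi [13] obtains congestion $O(\log N)$ in this case, with one vertex per grid node. In the plane, Leighton's tree of meshes [11] shows that some overhead is necessary. Our example is a three-dimensional version of his, realized as a balanced octree. We extend its reach to all linear algorithms by the rank method [1] and the familiar comparison of trace and Frobenius norm [2].

The main work is in the upper bound, which must avoid paying at every level. Where the density is nearly constant we deform space continuously instead of cutting it. This uses the dyadic scheme of Rivière and Ye [15] for prescribing a Jacobian. In general such a deformation cannot be continued with bounded distortion [4, 14]. We therefore show that it fails rarely, and that space-filling curves allow it to be restarted at bounded cost.

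## 2. Communication Complexity on the Torus

Table 1 compares our result with earlier estimates. The first three rows ignore distance, so our lower bound does not contradict them. The recent scheme of Kailasa [9] builds on the third row and uses uniform trees.

*Table 1. Communication bounds.*

| Reference | Setting | Quantity | Bound |
|---|---|---|---|
| Teng [17] | $\mu$-nonuniform | data per process | $O((N/P)^{2/3}(\log N+\mu)^{1/3})$ |
| Lashuk et al. [10] | uniform | words per process | $O(\sqrt P\,(N/P)^{2/3})$ |
| Ibeid et al. [8], Yokota et al. [20] | uniform, 2:1 balanced | words per process | $O(\log P+(N/P)^{2/3})$ |
| Matsubayashi [13] | bounded degree, $n^{2/3}$ separators, $P\asymp N$ | maximum link load | $O(\log N)$ |
| This paper | 2:1 balanced, $\mu$-nonuniform | average link load | $\Theta((N/P)^{2/3}\Lambda^{1/3})$ |

**Theorem 1.** *Fix $\beta\ge1$. For all sufficiently large $P$, all $\mu\ge1$ and all $N_0\ge P$, there is a 2:1 balanced $\mu$-nonuniform octree with $N_0\le N<8N_0$ leaves and the following property. With one particle at each leaf center, every accurate linear algorithm that assigns at most $\beta N/P$ particles to each process has*
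$$V\ge c_\beta\,(N/P)^{2/3}\Lambda^{1/3},$$
*where $c_\beta>0$ depends only on $\beta$.*

**Theorem 2.** *There is a constant $n_0$ such that every 2:1 balanced $\mu$-nonuniform octree with $N\ge n_0P$ leaves has an assignment $\pi$ of at most $2N/P$ cells to each process for which*
$$\frac1P\sum_{uv\in\mathcal G}\operatorname{dist}(\pi u,\pi v)\lesssim(N/P)^{2/3}\Lambda^{1/3}.$$
*The hop volume of the FMM at fixed accuracy then obeys the same bound.*

Since $\Lambda\le\log_2P$, Theorem 2 also covers balanced trees of linear depth, which [20] excludes as pathological.

### 2.1. Uniform distribution

Lay a $q\times q\times q$ periodic grid over the unit cube with a random offset, and assign each cell by its center. A full tree has $O(h^{-3})$ edges at cells of side $h$, each of expected length $O(hq)$ hops. Summing over the dyadic $h\ge N^{-1/3}$ gives $O(qN^{2/3})$ hops. Hence $V\lesssim(N/P)^{2/3}$, and distance costs nothing extra.

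### 2.2. Nonuniform distribution

Put $\ell=\lfloor\min\{\mu,\frac14\log_2P\}\rfloor$, so that $\ell\asymp\Lambda$. Let $m$ be the smallest power of two with
$$N:=m^3(1+7\ell/8)\ge N_0 .$$
For large $P$ we have $\ell\ge1$ and $m2^{-\ell}\ge4$.

The unit cube is the only cube of generation $0$. A cube of generation $i$ has side $4^{-i}$. Its *core* is the concentric cube of half its side, and the remainder is its *shell*. For $i<\ell$, the eight octants of the core are cubes of generation $i+1$. Tile every shell of generation $i\le\ell$ by leaves of side $2^{-i}/m$, and tile the cores of generation $\ell$ like their shells.

The shells of each generation contain $\frac78m^3$ leaves in total, so there are $N$ leaves. Touching leaves belong to equal or consecutive generations, so the tree is 2:1 balanced. Its depth is $\log_2m+\ell\le\log_8N+\mu$.

Call two leaves *adjacent* if their boundaries share positive area. For an assignment $\pi$ of the leaves, write $d(u,v)=\operatorname{dist}(\pi u,\pi v)$, and let $E$ be the sum of $d(u,v)$ over adjacent pairs.

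**Lemma 3.** *If no process has more than $\beta N/P$ leaves, then $E\gtrsim N^{2/3}(P\ell/\beta)^{1/3}$.*

*Proof.* Choose a uniformly random chain $C_0\supset\dots\supset C_\ell$ with one cube from each generation. Given the chain, choose independent uniform leaves $u_i$ in the shells of the $C_i$. Put $\delta_i=\mathbb E\,d(u_i,u_{i+1})$.

We first bound $\delta_i$ from above. The shells of $C_i$ and $C_{i+1}$ together form a face-connected union of $O(1)$ blocks of side $4^{-i-2}$. Join independent uniform points of two blocks as follows. Translate the first point from block to block along a fixed route, and then correct its coordinates one at a time. This uses $O(1)$ axis-parallel segments. The two transverse coordinates of each segment are uniform on a square of side $4^{-i-2}$. The path therefore crosses the interface of a given adjacent pair with probability $O(4^i/m^2)$.

Let $E_i$ be the part of $E$ that comes from pairs within generations $i$ and $i+1$. There are $8^{i+1}$ choices of $(C_i,C_{i+1})$, and each adjacent pair lies in the two shells for at most eight of them. Thus $\delta_i\lesssim2^{-i}E_i/m^2$. Since $\sum E_i\le2E$,
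$$\sum_{i<\ell}2^i\delta_i\lesssim E/m^2.\tag{1}$$

Now fix $i\le(\ell-1)/2$ and take $j$ uniform in $\{i+1,\dots,\ell\}$. Given $C_i$ and $u_i$, the leaf $u_j$ is uniform on a set of size
$$\tfrac78(\ell-i)m^38^{-i}\ge\tfrac7{16}N8^{-i}.$$
At most $27r^3\beta N/P$ leaves lie within $r\ge1$ hops of $u_i$, and $P8^{-i}\ge P^{1/4}$ is large. Consequently
$$\sum_{k\ge i}\delta_k\ge\mathbb E\,d(u_i,u_j)\gtrsim2^{-i}(P/\beta)^{1/3}.$$
Multiply by $2^i$ and sum over these values of $i$, of which there are at least $\ell/2$. By (1), $E\gtrsim m^2\ell(P/\beta)^{1/3}$. Finally, $m^3\asymp N/\ell$. ∎

### 2.3. Arbitrary linear algorithms

An algorithm need not exchange data between adjacent leaves directly. The next lemma shows that compressing or combining messages saves only a constant factor.

**Lemma 4.** *Let $U$ be a set of leaves, and suppose that $p$ adjacent pairs have exactly one member in $U$. If $\tilde K$ is accurate, its block from charges outside $U$ to fields in $U$ has rank $\gtrsim p$.*

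*Proof.* Adjacency has bounded degree, so there are $k\gtrsim p$ disjoint adjacent pairs $u_i\in U$, $v_i\notin U$. Let $\theta_i$ be the unit vector along $z_{u_i}-z_{v_i}$, and put
$$B_{ij}=h_{u_i}h_{v_j}\,\theta_i\cdot\tilde K(u_i,v_j).$$
The rank of $B$ is at most that of the block. Balance and accuracy give $B_{ii}\gtrsim1$.

Fix a leaf $u$ and an integer $a\ge0$. The centers of the other leaves of side $h=2^ah_u$ lie on a lattice of spacing $h$, at distance at least $h/2$ from $z_u$. The sum of $h_u^2h^2|z_u-z_v|^{-4}$ over these leaves is therefore $O(4^{-a})$. Charging each entry of $B$ to the smaller of its two leaves gives $\|B\|_F^2\lesssim k$. Hence $\operatorname{rank}B\ge(\operatorname{tr}B)^2/\|B\|_F^2\gtrsim k$. ∎

*Proof of Theorem 1.* Consider the $3q/2$ bisections of the torus into two slabs of thickness $q/2$. Every link crosses exactly one of them. Two processes at distance $r$ are separated by exactly $r$ of them.

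Let $U$ be the set of leaves owned by one side of a bisection, and set the charges in $U$ to zero. All outputs on that side are then linear functions of the words that enter it. The number of these words is thus at least the rank in Lemma 4. Summing over the bisections gives $PV\gtrsim E$, and Lemma 3 completes the proof. ∎

## 3. An Optimal Mapping for Adaptive Trees

We place the $M$ cells almost evenly in a *target cube* of volume $M$, so that the edges of $\mathcal G$ have total length $O(N\Lambda^{1/3})$. At the end we divide the target among the processes.

### 3.1. An auxiliary grid

Edges of $\mathcal G$ may concentrate on the dividing planes of the octree. We therefore recurse on a different grid, formed by the half-open dyadic subcubes of
$$Q_0=\mathsf O\big(t+[-8,8)^3\big)\supset[0,1]^3,$$
where $\mathsf O$ is a rotation and $t\in[0,1)^3$. The letters $Q,R,S$ denote cubes of this grid. The side of $Q$ is $r_Q$ and its volume is $|Q|$. We identify cells with their centers, which are distinct.

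Let $e(Q)$ be the number of edges of $\mathcal G$ with exactly one end in $Q$, and put
$$b(Q)=\sum_{Q'\text{ child of }Q}e(Q')+\frac1{r_Q}\sum_{uv\in\mathcal G,\ z_u,z_v\in Q}|z_u-z_v| .$$

**Lemma 5.** *There are $\mathsf O$, $t$ and a function $F\ge0$ on $Q_0$ with $\|F\|_{3/2}\lesssim N^{2/3}$ such that $b(Q)\le r_Q^2\inf_QF$ whenever $Q$ contains at least two centers.*

*Proof.* Let $f=\sum_uh_u^{-2}\chi_u$. Here $\chi_u$ is smooth with values in $[0,1]$, equals one within distance $2\kappa h_u$ of $z_u$, and vanishes beyond twice that distance. Bumps of one size have bounded overlap, so at each point the finest size present dominates the sum. Thus $f^{3/2}\lesssim\sum_uh_u^{-3}\mathbf 1_{\operatorname{supp}\chi_u}$ and $\|f\|_{3/2}\lesssim N^{2/3}$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and let $\Gamma_Q$ be the union of the faces of the children of $Q$. Write $r=r_Q$ and consider the cells $u$ centered in $Q$.

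- If $h_u\le r$ and an edge at $u$ leaves the child containing $z_u$, then $u$ contributes $\gtrsim1$ to $\int_{\Gamma_Q}f$.
- The sum of $h_u$ over the cells with $h_u\le r$ is $\lesssim r^3\inf_Q\mathcal Mf$.
- Only $O(1)$ cells have $h_u>r$, because centers of cells of side at least $h$ lie in $(h/2)\mathbb Z^3$ for dyadic $h$.

If $Q$ contains two centers, one of those cells has side $O(r)$. That cell or one of its ancestors has side $\asymp r$, so $r^2\inf_Q\mathcal Mf\gtrsim1$. We may therefore take $F=C(\mathcal Mf+Tf)$, where
$$Tf(z)=\sup_{Q\ni z}r_Q^{-2}\int_{\Gamma_Q}f .$$

It remains to show that $\mathbb E\|Tf\|_{3/2}^{3/2}\lesssim\|f\|_{3/2}^{3/2}$ for uniformly random $\mathsf O$ and $t$. We use the standard method for lacunary maximal functions [5]. Write $r^{-2}\int_{\Gamma_Q}f=f*\sigma_r(c_Q)$, where $c_Q$ is the center of $Q$ and $\sigma_r$ is $r^{-2}$ times area on nine rotated squares of side $r$. Let $\varphi$ be a radial Schwartz function with $\hat\varphi=1$ on $|\xi|\le1$ and $\hat\varphi=0$ on $|\xi|\ge2$. Put $\varphi_s=s^{-3}\varphi(\cdot/s)$ and $\zeta_s=\varphi_s-\varphi_{2s}$. The expansion $f=\varphi_r*f+\sum_{i\ge1}\zeta_{2^{-i}r}*f$ gives
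$$Tf\lesssim\mathcal Mf+\sum_{i\ge1}T_if,\qquad T_if(z)=\sup_{Q\ni z}\big|f*\zeta_{2^{-i}r_Q}*\sigma_{r_Q}(c_Q)\big| .$$

We have $|\zeta_{2^{-i}r}*\sigma_r(y)|\lesssim2^ir^{-3}(1+|y|/r)^{-4}$. Hence $T_i\lesssim2^i\mathcal M$ pointwise, and $T_i$ has weak $(1,1)$ norm $O(2^i)$.

The Fourier transform of a unit square in the plane $x_3=0$ is $O\big((1+|\xi_1|)^{-1}(1+|\xi_2|)^{-1}\big)$. Its square has integral $O(1)$ over every sphere about the origin, as one sees by treating the three regions $|\xi_j|\ge|\xi|/2$ separately. Thus $\mathbb E_{\mathsf O}|\hat\sigma_r(\xi)|^2\lesssim(r|\xi|)^{-2}$. Replace the supremum by a sum of squares, average over $t$, and apply Plancherel's theorem. For every $g\in L^2$ this gives
$$\mathbb E\|T_ig\|_2^2\lesssim\sum_r\mathbb E_{\mathsf O}\|g*\zeta_{2^{-i}r}*\sigma_r\|_2^2\lesssim4^{-i}\|g\|_2^2 .$$

Regard $T_ig$ as a function of $(\mathsf O,t,z)$. Marcinkiewicz interpolation bounds the $L^{3/2}$ norm of $T_i$ by $O(2^{i/3}2^{-2i/3})$, which is summable. ∎

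Fix such a grid. Let $n_Q$ be the number of centers in $Q$, and let $\rho_Q=n_Q/|Q|$. Call $Q$ *heavy* if $n_Q>\nu$, where $\nu\ge1$ is chosen in Section 3.4. There are finitely many heavy cubes. Define the weight of a cube and the imbalance of a heavy cube by
$$\omega(Q)=n_Q^{1/3}r_Q^2=\rho_Q^{1/3}|Q|,\qquad\Delta_Q=\max_{Q'\text{ child}}|\rho_{Q'}/\rho_Q-1| .$$

By Hölder's inequality, disjoint subcubes of $R$ have total weight at most $\omega(R)$. Moreover, $(1+x)^{1/3}\le1+x/3-cx^2$ on $[-1,7]$, so the children of a heavy cube $Q$ have total weight at most $(1-c\Delta_Q^2)\omega(Q)$. Telescoping gives
$$\sum_{Q\subseteq R,\ Q\text{ heavy}}\Delta_Q^2\,\omega(Q)\lesssim\omega(R).\tag{2}$$

### 3.2. Stretching nearly uniform regions

We need a piecewise affine form of the elementary step in [15]. We build it on the Worsey–Farin subdivision [19]. Maps act on the closures of cubes.

**Lemma 6.** *If $\Delta_Q$ is below an absolute constant, there is a homeomorphism $\psi_Q$ of $Q$ that fixes $\partial Q$ pointwise, has Jacobian $\rho_{Q'}/\rho_Q$ on each child $Q'$, and satisfies $|D\psi_Q-I|\lesssim\Delta_Q$. It is affine on each piece cut from $Q$ by a set of $O(1)$ planes.*

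*Proof.* Scale $Q$ to unit size and fix a triangulation that refines its children. Let $J_T$ be the Jacobian required on a tetrahedron $T$. Since $\sum_T(J_T-1)|T|=0$, a spanning tree of the dual graph yields fluxes $\tau_{T,Z}=O(\Delta_Q)$ through the faces $Z$ with
$$\sum_Z\tau_{T,Z}=(J_T-1)|T| .$$
They are opposite on the two sides of an interior face and zero on $\partial Q$.

Let $a_T$ be the incenter of $T$, and write $[a,Z]$ for the tetrahedron with apex $a$ and base $Z$. First move $a_T$ to the point $a_T'$ determined by
$$|[a_T',Z]|=J_T\,|[a_T,Z]|-\tau_{T,Z}$$
for the four faces of $T$. These volumes sum to $|T|$, so they specify barycentric coordinates. Extend the move affinely to each $[a_T,Z]$.

Suppose that $T_1$ and $T_2$ share the face $Z$. The segment between their incenters meets the plane of $Z$ between the contact points of the two inscribed spheres, and hence inside $Z$. For small $\Delta_Q$, the segment $a_{T_1}'a_{T_2}'$ also meets $Z$ at a point $o$ bounded away from its edges. The union $[a_{T_1}',Z]\cup[a_{T_2}',Z]$ consists of six tetrahedra with vertex $o$. Sliding $o$ along the segment fixes the boundary of this union and scales the three volumes on either side by a common factor. Slide it so that the side of $T_1$ gains volume $\tau_{T_1,Z}$. Do this for every interior face.

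The composition of the two moves has Jacobian $J_T$ on every $[a_T,Z]$. Each move displaces the vertices of $O(1)$ uniformly nondegenerate tetrahedra by $O(\Delta_Q)$, which gives the other claims. ∎

The *distortion* of a map is the product of its Lipschitz constant and that of its inverse. The *aspect ratio* of a box is the ratio of its longest side to its shortest.

**Lemma 7.** *There is an absolute $\varepsilon_0\in(0,1/2)$ with the following property. Let $Q$ be heavy with $\Delta_Q\le\varepsilon_0$, and let $B$ be a box of aspect ratio at most $16$. Then $Q$ has a finite partition into proper subcubes, called stopping cubes, and there is a homeomorphism $\phi:Q\to B$ such that the following hold. Here a subcube of $Q$ is called reached if it contains a stopping cube.*

*(a) The distortion of $\phi$ is at most $48$, and $|\phi(S)|/|B|=n_S/n_Q$ for each stopping cube $S$.*

*(b) Every reached cube $R$ has $\rho_R\asymp\rho_Q$. Unless it is a stopping cube, it is heavy and $\Delta_R\le\varepsilon_0$.*

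*(c) The heavy stopping cubes have total weight $\lesssim\sum\Delta_R^2\,\omega(R)$, where the sum is over the heavy reached cubes.*

*Proof.* Start with $\Phi_0=\mathrm{id}$, and with $Q$ reached at depth $0$. Call a reached cube $R$ of depth $k$ *active* if it is heavy, $\Delta_R\le\varepsilon_0$, and $|D\Phi_k-I|\le1/4$ almost everywhere on $R$ in operator norm. Otherwise it is a stopping cube. The children of active cubes are reached. Put $\Phi_{k+1}=\Phi_k\circ\psi_R$ on each active cube $R$ of depth $k$, and $\Phi_{k+1}=\Phi_k$ elsewhere.

For small $\varepsilon_0$ we have $|D\Phi_k-I|\le1/2$ almost everywhere, for all $k$. Since $Q$ is convex, each $\Phi_k$ has distortion at most $3$. By induction, its Jacobian on a reached cube $R$ of depth $k$ is $\rho_R/\rho_Q$. Let $\phi$ be the final map followed by an affine map of $Q$ onto $B$. This proves (a) and (b).

For a reached cube $R$ of depth $k$, let $D_R$ be the mean of $D\Phi_k$ on $R$, and let $o_R$ be its essential oscillation there. Put $\Sigma=\sum_{R\text{ active}}\Delta_R^2|R|$. We first show that
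$$\sum_{R\text{ reached}}o_R^2\,|R|\lesssim\Sigma.\tag{3}$$

Let $R_0,\dots,R_{k-1}$ be the ancestors of $R$ in $Q$, so that $\Phi_k=\psi_{R_0}\circ\dots\circ\psi_{R_{k-1}}$ on $R$. Say that $R_j$ *creases* $R$ if $\Phi_{j+1}^{-1}\Phi_k(R)$ meets one of the planes of $\psi_{R_j}$. If it does not, the $j$th factor in the chain rule is constant on $R$. The product of the factors before it is a value of $D\Phi_j$, and the product of those after it is a value of $D(\Phi_{j+1}^{-1}\Phi_k)$. Both are bounded. Changing one factor at a time and applying Cauchy–Schwarz gives
$$o_R^2\lesssim\Big(\sum_{R_j\text{ creases }R}\Delta_{R_j}\Big)^2\lesssim\sum_{R_j\text{ creases }R}(k-j)^2\Delta_{R_j}^2 .$$
Fix $R_j$ and $k$. The uniformly bi-Lipschitz map $\Phi_{j+1}^{-1}\Phi_k$ sends the creased cubes of depth $k$ into the part of $R_j$ within distance $O(2^{j-k}r_{R_j})$ of $O(1)$ planes. Their total volume is therefore $O(2^{j-k}|R_j|)$. Summing over $k$ and $R_j$ proves (3).

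If $R$ is active, then $\Phi_{k+1}=\Phi_k$ on $\partial R$. By the divergence theorem, $D_R$ is the average of $D_{R'}$ over its children. These matrices thus form a martingale that starts at $I$, with increments $|D_{R'}-D_R|\lesssim o_R+\Delta_R$. Orthogonality of the increments and (3) give
$$\sum_{S\text{ stopping}}|D_S-I|^2\,|S|\lesssim\Sigma .$$
A heavy stopping cube satisfies $\Delta_S>\varepsilon_0$ or $|D_S-I|+o_S>1/4$. This proves (c) with volumes in place of weights, which is equivalent by (b). ∎

### 3.3. Restoring regular shapes

The regions $\phi(S)$ are no longer boxes. We recover boxes from them by means of space-filling curves.

We use a three-dimensional Hilbert curve that runs between the two ends of an edge of the cube, its *gate edge*, and traverses the octants in turn by similar copies of itself [7]. Its affine images fill boxes, and we parametrize them by volume. A *Hilbert arc* is a subarc of such a curve in a box of aspect ratio at most $2$. Lengths of arcs always refer to the parameter. A Hilbert arc of length $\tau$ lies in at most two consecutive dyadic sub-boxes of volume $O(\tau)$, so its diameter is $O(\tau^{1/3})$.

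A *tour* is a continuous concatenation of finitely many Hilbert arcs whose images overlap only in null sets. It is *$A$-regular* if every subarc of length $\tau$ has diameter at most $A\tau^{1/3}$ and contains a Hilbert arc of length at least $\tau/A$. Subarcs inherit this property.

**Lemma 8.** *There is an absolute constant $A$ with the following property. If $\phi$ has distortion at most $48$ on a cube $S$ and $\eta>0$, then $\phi(S)$ contains an $A$-regular tour of length at least $(1-\eta)|\phi(S)|$.*

*Proof.* Scale so that $S$ is a unit cube and both $\phi$ and $\phi^{-1}$ are $O(1)$-Lipschitz. Take a Whitney decomposition of $\Omega=\phi(\operatorname{int}S)$ [16, Ch. VI]. This is a tiling by closed cubes whose sides are comparable to their distances from $\partial\Omega$. A ball about $x$ of radius $\operatorname{dist}(x,\partial\Omega)/2$ meets $O(1)$ of them, and each touches $O(1)$ others.

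For $k\ge1$, let $S_k=\{z\in S:\operatorname{dist}(z,\partial S)\ge2^{-k}\}$, and let $\mathcal U_k$ be the finite family of Whitney cubes that meet $\phi(S_k)$. The cubes that first appear at stage $k$ have side $\asymp2^{-k}$.

We arrange these cubes in a rooted tree. The $O(1)$ cubes of $\mathcal U_1$ share a point, so we make one the root and the others its children. A cube of stage $k+1$ is joined to $\mathcal U_k$ by a chain of $O(1)$ touching cubes of $\mathcal U_{k+1}$. To find one, follow the image of a segment of length $O(2^{-k})$ that leads to $S_k$ within $S_{k+1}$. Attach the new cubes by breadth-first search from $\mathcal U_k$. Along any path away from the root the stages are then nondecreasing, and each occurs $O(1)$ times. Hence all descendants of a cube $W$ lie within distance $O(\operatorname{diam}W)$ of it.

Stop at a stage that covers the fraction $1-\eta$ of $\Omega$. Give each cube a closed loop, made of Hilbert curves in its two halves with a common gate edge. Splice each loop into that of its parent at a common point of the two cubes. The result is a tour in which each loop is broken into $O(1)$ Hilbert arcs.

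Consider a subarc $\gamma$ of length $\tau$. Its portion on the loop of $W$ is an arc of that loop, of some length $\tau_W$. Put $\lambda=\max_W\tau_W^{1/3}$, so that every portion has diameter $O(\lambda)$. We claim that $\operatorname{diam}\gamma\lesssim\lambda$. Let $C$ be a large constant.

- Suppose $\gamma$ has a point $x$ in a Whitney cube of side at least $C\lambda$. Within distance $\operatorname{dist}(x,\partial\Omega)/2$ of $x$, it is covered by $O(1)$ portions. Being connected, it stays within $O(\lambda)$ of $x$.
- Otherwise, the cubes through whose loops $\gamma$ passes form a connected subtree whose top cube has side less than $C\lambda$. The bound on descendants then applies.

The claim gives $\operatorname{diam}\gamma\lesssim\tau^{1/3}$. Since the image of $\gamma$ has volume $\tau$, it also gives $\tau\lesssim\lambda^3$. The longest portion therefore contains an uninterrupted Hilbert arc of length $\gtrsim\tau$. ∎

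Enlarge $A$ so that every tour made of at most three Hilbert arcs is $A$-regular. From now on we simply say *regular*.

**Lemma 9.** *Let a regular tour have length $L$, and let $0<v\le L/(300A)$. Up to null sets, its image can be divided into a box of volume $v$ and aspect ratio at most $16$, and a tour whose subarcs of length at most $v$ are regular.*

*Proof.* The tour contains a Hilbert arc of length $300v$. After length $v$ is discarded at each end, this arc still traverses a complete dyadic sub-box with volume in $[16v,128v)$. Fix a longest direction of that box. The gate edges of its octants form a path that starts at a corner and meets every octant, so they are not all parallel to this direction. Choose an octant $T$ whose gate edge is not. Then $2v\le|T|<16v$.

Compress $T$ and its curve in the fixed direction by the factor $1-v/|T|$, keeping the gate edge in place. The compressed box still has aspect ratio at most $2$, so we obtain a tour again. The vacated slab has volume $v$ and aspect ratio at most $16$. A subarc of the new tour of length at most $v$ is either a subarc of the old one or consists of at most three Hilbert arcs. ∎

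### 3.4. The mapping

Set $\nu=M/\big((20A)^3P\big)$, which is at least $1$ if $n_0=(20A)^3$. Fix an integer $s$ with $2\cdot8^{-s}\le1/(300A)$. Fix $\varepsilon_1\in(0,\varepsilon_0]$ with $(1\pm\varepsilon_1)^{s+1}\in[1/2,2]$. Call a cube *even* if it and all its descendants down to $s$ levels below it are heavy and have imbalance at most $\varepsilon_1$.

Every cube *visited* by the recursion receives a region of the target, either a regular tour or a box. Regions are always shared out in proportion to the numbers of centers. Initially $Q_0$ receives the Hilbert curve of the whole target. A visited cube that is not heavy is *terminal*. A heavy visited cube $Q$ undergoes one of three steps.

**Cut.** If $Q$ has a tour and is not even, divide the tour into consecutive subarcs for its children. A child with the most centers, called the *principal child*, comes last.

**Extract.** If $Q$ has a tour of length $L$ and is even, choose a descendant $Q^*$ that lies $s$ levels below it. Its share $v$ is between $\frac128^{-s}L$ and $2\cdot8^{-s}L$. Give $Q^*$ the box of Lemma 9. Divide the remaining tour among the descendants that lie $s+1$ levels below $Q$ and outside $Q^*$. Their shares are at most $2\cdot8^{-s-1}L\le v$, so their tours are regular.

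**Stretch.** If $Q$ has a box, it came from an extraction, and so Lemma 7 applies. Give each stopping cube $S$ the tour in $\phi(S)$ provided by Lemma 8.

The recursion is finite, and $A$ does not depend on $\eta$. We may therefore choose $\eta$ so small that the region of every visited cube $Q$ has volume between $0.9\,n_Q$ and $n_Q$. Its diameter is $O(n_Q^{1/3})$.

The *anchor* $x_Q$ is the starting point of the tour of $Q$, or a corner of its box. Each cell is placed at the anchor of its terminal cube.

### 3.5. Cost of the mapping

For a heavy cube $Q$, let $n_Q^-$ be the number of its centers outside its principal child, and put $w_Q=(n_Q^-)^{1/3}$. If $\Delta_Q\le\varepsilon_0$, then $w_Q\asymp n_Q^{1/3}$.

Every cube created by the step at $Q$ has its anchor within $O(w_Q)$ of $x_Q$. For a cut, this holds because the principal child comes last. For the other two steps it follows from the diameter of the region.

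Let $\mathcal C$ be the family of *charged* cubes listed in Table 2. All of them are heavy.

*Table 2. Breakdown of the charges.*

| Step at $Q$ | Cubes charged |
|---|---|
| Cut | $Q$ |
| Extract | $Q$ and its descendants down to $s$ levels below it |
| Stretch | $Q$ and the parents of its stopping cubes |

**Lemma 10.** *The edges of $\mathcal G$ have total length $\lesssim\sum_{Q\in\mathcal C}w_Qb(Q)$ in the target.*

*Proof.* An edge within one terminal cube has length zero. For any other edge $uv$, let $Q$ be the last visited cube that contains both ends, and let $Q_u$ and $Q_v$ be the next visited cubes that contain them. A later step at a cube $R$ containing one end moves the anchor of that end by $O(w_R)$, and the edge is counted in $b(R)$. It remains to pay for $|x_{Q_u}-x_{Q_v}|$.

After a cut, this distance is $O(w_Q)$ and the edge is counted in $b(Q)$.

After an extraction, the smallest grid cube $R$ containing both ends is at most $s$ levels below $Q$. The distance is $O(w_R)$ and the edge is counted in $b(R)$.

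After a stretch, Lemma 7(a) bounds the distance by a constant times
$$\rho_Q^{1/3}\big(r_{Q_u}+r_{Q_v}+|z_u-z_v|\big).$$
Since $\rho_Q^{1/3}\asymp w_Q/r_Q$, the last term is paid for by $w_Qb(Q)$. If $R$ is the parent of $Q_u$, then $\rho_Q^{1/3}r_{Q_u}\asymp w_R$ by Lemma 7(b), and the edge is counted in $b(R)$. The same applies to $Q_v$. ∎

Recursive bisection would charge every heavy cube. The next lemma says that the charged cubes together weigh only as much as a bounded number of levels.

**Lemma 11.** *For every grid cube $R$, the charged cubes contained in $R$ have total weight $O(\omega(R))$.*

*Proof.* All cubes counted below are contained in $R$.

*Stopping cubes.* No cube is reached by two stretches. By Lemma 7(c) and (2), the heavy stopping cubes of stretches that begin inside $R$ have total weight $O(\omega(R))$. Any other stretch with a stopping cube in $R$ reaches $R$. There is at most one such stretch, and its stopping cubes are disjoint. Stopping cubes that are not heavy are terminal, and so are also disjoint. Thus all stopping cubes together have weight $O(\omega(R))$. By Lemma 7(b), so do their parents.

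*Cuts.* Let $Q$ be heavy and not even. Within $s$ levels it contains a cube that is not heavy or has imbalance above $\varepsilon_1$. Choose a largest such cube $Q'$. Then $\omega(Q')\asymp\omega(Q)$, and each $Q'$ is chosen at most $s+1$ times. The chosen cubes that are not heavy have heavy parents, so they are disjoint. The others are controlled by (2). Hence the cubes that are cut have total weight $O(\omega(R))$.

*Extractions.* Let $X$ be the total weight of the heavy cubes with tours, and let $X'$ be the part due to even cubes. Each cube counted in $X$ is a stopping cube, or is maximal among the visited cubes in $R$, or was created by a cut or an extraction inside $R$. The first two kinds contribute $O(\omega(R))$. A cut at $Q$ creates weight at most $\omega(Q)$. An extraction at $Q$ gives tours to cubes of total weight at most $\omega(Q)-\omega(Q^*)\le(1-c)\omega(Q)$. Therefore
$$X\le O(\omega(R))+X-cX',$$
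and $X'\lesssim\omega(R)$ because $X$ is finite.

The descendants charged by these extractions add at most $sX'$. Cubes charged by an extraction above $R$ lie in the top $s$ levels of $R$ and add at most $s\,\omega(R)$. Finally, every cube that is stretched was already charged by an extraction. ∎

*Proof of Theorem 2.* For heavy $R$ put
$$\Xi(R)=\sum_{Q\in\mathcal C,\ Q\subseteq R}w_Qr_Q^2,\qquad G(z)=\max_{R\ni z,\ R\text{ heavy}}\frac{\Xi(R)}{|R|}.$$
For $y>0$, the maximal charged cubes $R$ with $\inf_RF>y$ are disjoint, and each satisfies $\Xi(R)\le\int_RG$. Lemma 5 therefore gives
$$\sum_{Q\in\mathcal C}w_Qb(Q)\le\int_0^\infty\sum_{Q\in\mathcal C,\ \inf_QF>y}w_Qr_Q^2\,dy\le\int FG\lesssim N^{2/3}\|G\|_3 .\tag{4}$$
We bound $\|G\|_3$ in two ways.

First, Lemma 11 gives $\Xi(R)\lesssim\omega(R)$. Hence $G^3\lesssim\rho^*$, where $\rho^*(z)$ is the largest density of a heavy cube containing $z$. The centers lie on a lattice of spacing $\gtrsim(N8^\mu)^{-1/3}$, and a heavy cube contains at least two of them. Thus $\rho^*\lesssim N8^\mu$. Taking maximal cubes also gives $|\{\rho^*>y\}|\le M/y$. Therefore
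$$\|G\|_3^3\lesssim N+\int_N^{CN8^\mu}\frac My\,dy\lesssim N\mu .$$

Second, let $R=R_0\supset R_1\supset\cdots$ follow principal children for as long as they are heavy. A charged cube in $R$ is one of the $R_i$, or lies in a nonprincipal child of one of them. Applying Lemma 11 to those children gives
$$\Xi(R)\lesssim r_R^2\sum_i4^{-i}w_{R_i}.$$
For each $i$, a given cube equals $R_i$ for at most one $R$. By Jensen's inequality,
$$\|G\|_3^3\le\sum_{R\text{ heavy}}\frac{\Xi(R)^3}{r_R^6}\lesssim\sum_{R\text{ heavy}}\sum_i4^{-i}n_{R_i}^-\lesssim\sum_{Q\text{ heavy}}n_Q^- .$$
Passing to a nonprincipal child at least halves the number of centers. Each center is therefore counted at most $1+\log_2(M/\nu)=O(\log P)$ times in the last sum.

Together the two estimates give $\|G\|_3^3\lesssim N\Lambda$. By (4) and Lemma 10, the total edge length is $O(N\Lambda^{1/3})$.

Now identify opposite faces of the target, and divide it into $P$ cubes of side $a=(M/P)^{1/3}$ with a uniformly random offset. Assign each cell to the process whose cube contains its anchor. Anchors $x$ and $x'$ end up at expected distance at most $\|x-x'\|_1/a$. For some offset, the total number of hops divided by $P$ is thus $O((N/P)^{2/3}\Lambda^{1/3})$.

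It remains to check the load. The terminal regions overlap only in null sets, have diameter at most $A\nu^{1/3}=a/20$, and have volume at least $0.9$ per cell. For every offset, a process therefore receives at most $(1.1a)^3/0.9<2N/P$ cells. ∎

## 4. Hierarchical Matrices on the Torus

As explained in [20], the upsweep, coupling and downsweep phases of an $\mathcal H^2$ matrix-vector product have the data flow of the FMM. Consider $\mathcal H^2$-matrices whose row and column trees are one 2:1 balanced $\mu$-nonuniform octree. Assume that ranks and leaf sizes are bounded, and that every coupling or dense block joins equal cells or the ends of an edge of $\mathcal G$.

Each edge then carries $O(1)$ words, so Theorem 2 applies without change. Conversely, the FMM approximation to $K$ belongs to this class once $\kappa$ and the rank bound are large enough. By Theorem 1, no linear algorithm with balanced ownership can multiply by every matrix in the class at a smaller order of hop volume. The worst-case optimum is again $\Theta((N/P)^{2/3}\Lambda^{1/3})$.

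## 5. Conclusions

For 2:1 balanced octrees on a three-dimensional torus, at fixed accuracy and with $P$ and $N/P$ above a constant, we have shown the following.

- The uniform estimate $O((N/P)^{2/3})$ does not extend to adaptive trees when hops are counted. A tree of logarithmic depth forces an extra factor $(\log P)^{1/3}$ on every balanced, accurate linear algorithm for Coulomb fields.
- No tree forces more, whatever its depth.
- For $\mu$-nonuniform trees, the worst-case factor has order exactly $\min\{\mu,\log P\}^{1/3}$.

The mapping has large constants and has not been implemented. Three questions remain open.

- Theorem 1 also bounds the load of the busiest link from below, but Theorem 2 controls only the average. Can the same order be attained on every link?
- Can the optimal hop volume be combined with the $O(\log P)$ messages per process of [8, 20]?
- Can a mapping of this quality be maintained cheaply as the particles move?
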